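\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,mathabx,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\newcommand{\vep}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{A multiscale multiplier central limit theorem for change-point detection over arbitrary Donsker classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential multiplier central limit theorem of Holmes, Kojadinovic and Quessy is strengthened from weak convergence in the uniform norm to an almost sure Gaussian approximation on all time windows simultaneously. On each window of at least $m_n$ observations, the error is negligible compared with the square root of the length of that window. The result holds for every pointwise measurable Donsker class, with no entropy condition. Necessary and sufficient tail conditions are obtained for $m_n=n^{2/p}$, $p>2$, and for $m_n=(\log n)^{2/\alpha}$, $0<\alpha<1$. For nondegenerate bounded classes and bounded multipliers, the approximation is possible if and only if $m_n/(\log n)^2\to\infty$. Multiplier tests based on scan statistics with arbitrary penalties are deduced.
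\end{abstract}

\section{Introduction}

Given independent observations $X_1,\dots,X_n$, consider testing
\[
H_0:\ X_1,\dots,X_n \mbox{ share a common law } P
\]
against a change that may be confined to a short segment:
\[
H_1:\ X_i \mbox{ has law } P_2 \mbox{ if } j^\star<i\le k^\star, \mbox{ and law } P_1\ne P_2 \mbox{ otherwise.}
\]
The classical single change-point corresponds to $j^\star=0$ or $k^\star=n$.

Building on Gombay and Horv\'ath \cite{GH}, Holmes, Kojadinovic and Quessy \cite[Theorem 1]{HKQ} showed that the sequential empirical process and three multiplier versions of it converge jointly, for any Donsker class with a square integrable envelope. Related results are now available for dependent or nonstationary data \cite{BK,SS,PN,HR}. At the level of partial sums, they control errors of size $o(\sqrt n)$. This is too coarse for statistics that standardize each window by its own length, such as those of D\"umbgen and Spokoiny \cite{DS}.

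Two lines of work give finer information. The first is weak convergence in H\"older norms. Ra\v ckauskas and Suquet \cite{RS} found necessary and sufficient conditions for it in separable Banach spaces; see \cite{KDW,Mies} for recent developments. This approach stops before L\'evy's modulus $\{h\log(e/h)\}^{1/2}$. At that modulus weak convergence fails, and K\"ohne and Mies \cite{KM} obtain convergence of the H\"older seminorm only above a threshold.

The second is strong approximation. For finitely many functions, the theorems of Koml\'os, Major and Tusn\'ady \cite{KMT} and their multivariate versions \cite{Ein,Zai} are precise enough for multiscale statistics. For a general Donsker class, Dudley and Philipp \cite{DP} give an error $o(\sqrt n)$ in probability and, under an envelope condition, $o(\sqrt{n\log\log n})$ almost surely. Better rates rely on further assumptions, typically on entropy \cite{BM,CY}. Moreover, a uniform error $r_n$ only handles windows much longer than $r_n^2$. For the univariate empirical c.d.f., the bound of \cite{KMT} thus handles windows much longer than $(\log n)^4$.

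In this paper, we approximate the four processes of \cite{HKQ} at the modulus $h^{1/2}$ itself, for a general Donsker class, and determine how short the windows can be. In the bounded case the threshold is $(\log n)^2$, whatever the class. It is therefore the same for half-spaces in $\R^d$ as for a single Bernoulli variable.

Section~\ref{theory} contains the approximation theorem and its consequence for the processes used in change-point detection. Section~\ref{tests} derives multiscale tests, and Section~\ref{remarks} records the limits of the results. The proofs are in the appendix.

\section{Theoretical results for multiscale change-point detection}
\label{theory}

\subsection{Notation and setting}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ on a Polish space, and let $\P_k$ be the empirical measure of the first $k$ of them. We follow the conventions of \cite{VW} for Donsker classes, outer expectations and weak convergence $\leadsto$, and write $\|\cdot\|_\FF$ for the supremum norm over a class $\FF$. Except in Proposition~\ref{noenv}, we assume pointwise measurability in the following form.
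\begin{description}
\item[(M)] There is a countable $\FF_0\subset\FF$ such that each $f\in\FF$ is the limit, pointwise and in $L_2(P)$, of a sequence in $\FF_0$.
\end{description}
The indicators of lower-left orthants and those of half-spaces satisfy (M).

Fix $N\ge1$. The multipliers $\xi_i^{(r)}$, $i\ge1$, $1\le r\le N$, are i.i.d.\ and independent of the observations. They are centered, have unit variance and satisfy $\int_0^\infty\Pr(|\xi_1^{(1)}|>x)^{1/2}dx<\infty$. Tail conditions will be expressed through
\[
F=\sup_{f\in\FF}|f-Pf| \qquad\mbox{and}\qquad H=(1+|\xi_1^{(1)}|)F(X_1).
\]
For $z:[0,1]\times\FF\to\R$ and $m>0$, define the multiscale seminorm
\[
\|z\|_{n,m}=\max_{0\le j<k\le n}\left\{\frac{n}{(k-j)\vee m}\right\}^{1/2}\|z(k/n,\cdot)-z(j/n,\cdot)\|_\FF .
\]
It increases as $m$ decreases. For the step processes below, $\|\cdot\|_{n,n}$ lies between the uniform norm $\|\cdot\|_\infty$ and twice that norm.

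\subsection{A multiscale multiplier central limit theorem}

For $s\in[0,1]$ and $f\in\FF$, the processes studied in \cite{HKQ} are
\begin{align*}
\Z_n(s,f)&=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}\{f(X_i)-Pf\}, &
\widetilde\Z_n^{(r)}(s,f)&=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}\xi_i^{(r)}\{f(X_i)-Pf\},\\
\widehat\Z_n^{(r)}(s,f)&=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}\xi_i^{(r)}\{f(X_i)-\P_{\ip{ns}}f\}, &
\widecheck\Z_n^{(r)}(s,f)&=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}\xi_i^{(r)}\{f(X_i)-\P_nf\}.
\end{align*}
Given independent tight $P$-Brownian bridges $\Gamma_i^{(r)}$, $i\ge1$, $0\le r\le N$, put $\B_n^{(r)}(s,f)=n^{-1/2}\sum_{i\le ns}\Gamma_i^{(r)}f$. These are $N+1$ independent copies of $\Z_P(\lambda_n(s),f)$, where $\Z_P$ is the $P$-Kiefer--M\"uller process and $\lambda_n(s)=\ip{ns}/n$. Let
\begin{multline*}
\Delta_n=\|\Z_n-\B_n^{(0)}\|_{n,m_n}\\
+\sum_{r=1}^N\Big(\|\widetilde\Z_n^{(r)}-\B_n^{(r)}\|_{n,m_n}+\|\widehat\Z_n^{(r)}-\B_n^{(r)}\|_{n,m_n}+\|\widecheck\Z_n^{(r)}-\B_n^{(r)}\|_{n,m_n}\Big).
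\end{multline*}
We say that {\em the approximation holds at scale $m_n$}, almost surely or in probability, if the bridges can be defined on an extension of the probability space so that $\Delta_n\to0$ in that sense.

\begin{thm}
\label{main}
Let $\FF$ be a $P$-Donsker class satisfying {\rm(M)}.
\begin{enumerate}[(i)]
\item Let $p>2$. The approximation holds almost surely at scale $n^{2/p}$ if and only if $\E H^p<\infty$. It holds in probability if and only if $t^p\Pr(H>t)\to0$ as $t\to\infty$.
\item Let $0<\alpha<1$. The approximation holds at scale $(\log n)^{2/\alpha}$, in either sense, if and only if $\E\exp(\lambda H^\alpha)<\infty$ for all $\lambda>0$.
\item Suppose that $H$ is bounded and not almost surely zero. The approximation holds at scale $m_n$, in either sense, if and only if $m_n/(\log n)^2\to\infty$.
\end{enumerate}
\end{thm}

The conditions for convergence in probability in (i) and (ii) are those that \cite{RS} requires for the H\"older moduli $h^{1/2-1/p}$ and $h^{1/2}\{\log(e/h)\}^{1/\alpha}$. On the grid $\{k/n\}$, those H\"older seminorms are at most a constant times $\|\cdot\|_{n,m_n}$. The stronger norm therefore requires no additional integrability.

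At the coarsest scale, the envelope assumption of \cite[Theorem 1]{HKQ} can simply be dropped, and (M) is not needed.

\begin{prop}
\label{noenv}
For every $P$-Donsker class $\FF$, $(\Z_n,\widetilde\Z_n^{(1)},\widehat\Z_n^{(1)},\widecheck\Z_n^{(1)})\leadsto(\Z_P,\Z_P',\Z_P',\Z_P')$ in $\{\ell^\infty([0,1]\times\FF)\}^4$, with $\Z_P$ and $\Z_P'$ independent and identically distributed.
\end{prop}

The difficulty in Theorem~\ref{main} is that the Donsker property provides no rate, whereas polynomially many windows must be coupled at once. The key step, Lemma~\ref{block}, shows that a rate is nevertheless available for the {\em probability of failure}. For a bounded class, the normalized bridge of $M$ observations can be coupled to its Gaussian limit with error $o(1)$, outside an event of probability $e^{-\ell_M}$, for any $\ell_M=o(\sqrt M)$.

This lemma takes the place of the conditional quantile coupling in the dyadic scheme of \cite{KMT}, which we borrow. Its proof uses three other known ideas: splitting the index set into finitely many pieces to sharpen a Gaussian-type tail \cite{Tal}, packing shifted small balls along the Cameron--Martin space \cite{KL}, and Cram\'er's change of measure. For vector-valued moderate deviations on the logarithmic scale, see \cite{Led}. The necessity in (iii) is the phenomenon of Erd\H os and R\'enyi \cite{ER}.

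\subsection{Application to change-point detection}

Write $z^\circ(s,f)=z(s,f)-\lambda_n(s)z(1,f)$. The tests of \cite{HKQ} use
\[
\D_n(s,f)=\frac1{\sqrt n}\sum_{i=1}^{\ip{ns}}\{f(X_i)-\P_nf\},
\]
which equals $\Z_n^\circ$ under $H_0$. Its multiplier versions are $\widecheck\D_n^{(r)}=(\widecheck\Z_n^{(r)})^\circ$ and
\[
\widehat\D_n^{(r)}(s,f)=\{1-\lambda_n(s)\}\widehat\Z_n^{(r)}(s,f)-\frac{\lambda_n(s)}{\sqrt n}\sum_{i=\ip{ns}+1}^n\xi_i^{(r)}\{f(X_i)-\P^\star_{n-\ip{ns}}f\},
\]
where $\P_{n-k}^\star$ is the empirical measure of $X_{k+1},\dots,X_n$. The next result is the multiscale counterpart of \cite[Theorem 2]{HKQ}.

\begin{thm}
\label{cusum}
Suppose that $H_0$ holds, that $\FF$ is $P$-Donsker and satisfies {\rm(M)}, and that $H$ and $m_n$ meet one of the conditions of Theorem~\ref{main}. Then the bridges can be chosen so that, for $1\le r\le N$,
\[
\|\D_n-(\B_n^{(0)})^\circ\|_{n,m_n}+\|\widehat\D_n^{(r)}-(\B_n^{(r)})^\circ\|_{n,m_n}+\|\widecheck\D_n^{(r)}-(\B_n^{(r)})^\circ\|_{n,m_n}\to0
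\]
in probability.
\end{thm}

\section{Multiscale tests for change-point detection}
\label{tests}

In this section, $\FF$ consists of the indicators of lower-left orthants, or of half-spaces, in $\R^d$. Either the multipliers are Rademacher and $m_n/(\log n)^2\to\infty$, or they are standard normal and $m_n\ge(\log n)^{2+\delta}$ for some $\delta>0$.

For deterministic penalties $c_n(j,k)\in\R\cup\{+\infty\}$, not all infinite, set
\[
\psi_n(z)=\max_{0\le j<k\le n}\left[\left\{\frac n{(k-j)\vee m_n}\right\}^{1/2}\|z(k/n,\cdot)-z(j/n,\cdot)\|_\FF-c_n(j,k)\right]
\]
and $T_n=\psi_n(\D_n)$. The statistic of \cite{GH} corresponds to $m_n=n$, with $c_n(0,k)=0$ and all other penalties infinite. Zero penalties give a scan statistic. For continuous margins, $c_n(j,k)=\frac12[2\log\{en/(k-j)\}]^{1/2}$ gives a calibration of the type introduced in \cite{DS}. For $\vep\ge0$, define the approximate $p$-value
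\[
p_n(\vep)=\frac1{N+1}\Big[1+\sum_{r=1}^N\1\{\psi_n(\widecheck\D_n^{(r)})\ge T_n-\vep\}\Big].
\]

\begin{prop}
\label{level}
Under $H_0$, for any penalties, the vector $(T_n,\psi_n(\widecheck\D_n^{(1)}),\dots,\psi_n(\widecheck\D_n^{(N)}))$ differs by $o_{\Pr}(1)$ from a vector with i.i.d.\ components. Consequently,
\[
\limsup_{n\to\infty}\Pr\{p_n(\vep)\le x\}\le x\qquad\mbox{for all }\vep>0,\ x\in(0,1).
\]
The same is true with $\widehat\D_n^{(r)}$ in place of $\widecheck\D_n^{(r)}$.
\end{prop}

\begin{prop}
\label{power}
Suppose that $H_1$ holds, with $P_1,P_2,j^\star,k^\star$ allowed to depend on $n$ and $m_n\le k^\star-j^\star\le n/2$. If $\max_{j,k}|c_n(j,k)|=O(\sqrt{\log n})$ and $(k^\star-j^\star)\|P_1-P_2\|_\FF^2/\log n\to\infty$, then $\Pr\{p_n(\vep)=1/(N+1)\}\to1$ for every $\vep\ge0$.
\end{prop}

Thus, with Rademacher multipliers, a fixed change lasting slightly longer than $(\log n)^2$ observations is detected. By comparison, a segment of length $o(\sqrt n)$ alters $\D_n$ by only $o(1)$ in the uniform norm.

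\section{Concluding remarks}
\label{remarks}

Theorem~\ref{main} gives no rate for $\Delta_n$. This is the reason for the margin $\vep$ in Proposition~\ref{level}: for some penalties, the law of $T_n$ concentrates on intervals of vanishing length. For bounded classes and normal multipliers, every scale $(\log n)^{2+\delta}$ is covered, but the exact threshold is established only for bounded multipliers. Serial dependence and finite-sample behavior are not studied here.

\appendix

\section{Proofs}

\subsection{Results used in the proofs}

The letter $C$ denotes constants that may change from line to line. We use the standard symmetrization, contraction and L\'evy inequalities \cite{LT,VW}, and the following facts.

\begin{description}
\item[(F1)] If $\FF$ is Donsker, it is totally bounded for the standard deviation semimetric, and $\E^*\|\P_n-P\|_\FF=O(n^{-1/2})$. The expected modulus of continuity of $\sqrt n(\P_n-P)$ at radius $\delta$ vanishes as $n\to\infty$ and then $\delta\to0$ \cite[Lemma 2.3.11 and Corollary 2.3.12]{VW}.

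\item[(F2)] Let $Z=\sup_c\sum_i\phi_{c,i}(V_i)$, where the $V_i$ are independent, $c$ ranges over a countable set, and the summands are centered and bounded by $\tau$ in absolute value. If each sum has variance at most $v$, then $\Pr(Z\ge\E Z+x)\le\exp\{-x^2/(2v+4\tau\E Z+3\tau x)\}$ \cite[Theorem 1.1]{KR}. Hence
\[
\Pr(Z>2\E Z+\sqrt{2vy}+4\tau y)\le e^{-y},\qquad y>0.
\]

\item[(F3)] Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$th one. If $0\le Z-Z_i\le\tau$ and $\sum_i(Z-Z_i)\le Z$, then $\Pr(Z>2\E Z+3\tau y)\le e^{-y}$ for $y>0$. This follows from \cite[Theorem 6.12]{BLM}.

\item[(F4)] Let $\mu,\nu$ be laws on a countable set and $R$ a relation on it. If $\mu(A)\le\nu(R(A))+\delta$ for all $A$, some coupling gives $R$ mass at least $1-\delta$ \cite{Str}. A coupling maximizing this mass can be chosen measurably in $(\mu,\nu)$ \cite[Corollary 5.22]{Vil}.

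\item[(F5)] A tight centered Gaussian element $\beta$ of a Banach space charges every ball around the origin. The unit ball $K$ of its Cameron--Martin norm $|\cdot|$ is convex and norm compact. The supremum over $K$ of a continuous linear form is the standard deviation of that form at $\beta$ \cite{Bog}.
\end{description}

For a countable set $\T$, let $\CC$ be the set of finitely supported $c:\T\to\mathbb Q$ with $\sum_z|c(z)|\le1$. If $A\subset\ell^\infty(\T)$ is bounded, convex and compact for pointwise convergence, separation in $\R^\T$ gives
\begin{equation}
\label{dual}
\dist(y,A)=\sup_{c\in\CC}\Big\{\langle c,y\rangle-\sup_{h\in A}\langle c,h\rangle\Big\}.
\end{equation}
Here and below, distances and unlabelled norms $\|\cdot\|$ are uniform ones.

\subsection{Proof of Theorem \ref{main}}

We need five lemmas. The first turns weak convergence and two moderate deviation bounds into a coupling that fails very rarely.

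\begin{lem}
\label{criterion}
Let $\beta$ be a tight centered Gaussian element of $\ell^\infty(\T)$, with $\T$ countable. Let each $Y_M$ take finitely many values, with $Y_M\leadsto\beta$, and let $U_M\to\infty$. Assume that, for every $\vep>0$,
\begin{equation}
\label{md}
e^{u^2/2}\Pr\{\dist(Y_M,uK)>\vep\}\to0,\qquad e^{u^2/2}\Pr(\|Y_M-h\|\le\vep)\to\infty
\end{equation}
whenever, along a subsequence, $u=u_M\to\infty$, $u\le U_M$ and $h=h_M\in uK$.

Then, for each $\vep>0$, there are a countable set $S\subset\ell^\infty(\T)$ and a ball-measurable map $Q:\ell^\infty(\T)\to S\cup\{\partial\}$, depending only on $\vep$ and the law of $\beta$, with two properties. First, $\|Q(y)-y\|\le5\vep$ unless $Q(y)=\partial$. Second, for large $M$, some coupling of $Q(Y_M)$ and $Q(\beta)$ gives mass at least $1-e^{-U_M^2/2}$ to $\{(h,h')\in S^2:\|h-h'\|\le13\vep\}$.
\end{lem}

\begin{proof}
There is a $u_0>0$ such that, for all large $M$, all $u\in[u_0,U_M]$ and all $h\in uK$,
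\begin{equation}
\label{two}
\Pr\{\dist(Y_M,uK)>\vep\}\le e^{-u^2/2}\le\Pr(\|Y_M-h\|\le\vep).
\end{equation}
Otherwise, a subsequence would contradict~(\ref{md}). By the portmanteau theorem, (\ref{two}) also holds for $\beta$, for all $u\ge u_0$.

Set $h_1=0$. As long as this is possible, let $h_{j+1}$ minimize $|h|$ among the Cameron--Martin vectors at distance at least $3\vep$ from $h_1,\dots,h_j$. Since the sets $uK$ are compact, the minimum is attained and each $uK$ contains only finitely many $h_j$. The sequence $|h_j|$ is nondecreasing, and every Cameron--Martin vector $h$ is within $3\vep$ of some $h_j$ with $|h_j|\le|h|$.

Let $S=\{h_1,h_2,\dots\}$, and choose $\varrho\in(4\vep,5\vep)$ with $\Pr(\|\beta-h_j\|=\varrho)=0$ for all $j$. Define $Q(y)$ as the first $h_j$ with $\|y-h_j\|\le\varrho$, and as $\partial$ if there is none. With $|\partial|=\infty$, we have
\begin{equation}
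\label{energy}
\dist(y,uK)\le\vep\quad\Longrightarrow\quad|Q(y)|\le u.
\end{equation}
In particular, almost surely, $Q(\beta)\ne\partial$ and $Q$ is constant near $\beta$. The law $\mu$ of $Q(Y_M)$ therefore converges to the law $\nu$ of $Q(\beta)$ at each point, hence in total variation. Take $M$ so large that (\ref{two}) holds, $U_M>u_0$ and $\sup_A|\mu(A)-\nu(A)|\le e^{-u_0^2/2}$.

Put $\delta=e^{-U_M^2/2}$ and $S_0=S\cap u_0K$. For $A\subset S\cup\{\partial\}$, let $A^t=\{h\in S:\dist(h,A\cap S)\le t\}$. Suppose that $h\in S$ and $u_0<|h|\le U_M$. Applying (\ref{two}) and (\ref{energy}) with $u\uparrow|h|$ gives
\[
\mu\{h\}\le e^{-|h|^2/2}\le\Pr(\|\beta-h\|\le\vep).
\]
The balls on the right are disjoint, and $Q$ maps each of them to within $6\vep$ of its center. Also, $\mu\{|\cdot|>U_M\}\le\delta$. The roles of $Y_M$ and $\beta$ can be exchanged, so
\begin{equation}
\label{far}
\mu(A)\le\nu(A^{6\vep})+\delta\quad\mbox{and}\quad\nu(A)\le\mu(A^{6\vep})+\delta\qquad\mbox{if }A\cap S_0=\emptyset.
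\end{equation}

By (F4), it remains to prove that $\mu(A)\le\nu(A^{13\vep})+\delta$ for every $A$. If $A\cap S_0=\emptyset$, this follows from~(\ref{far}).

If $S_0\subset A^{13\vep}$, apply (\ref{far}) to the complement $A'$ of $A^{13\vep}$. Since $(A')^{6\vep}$ does not meet $A$, we obtain $1-\nu(A^{13\vep})\le1-\mu(A)+\delta$, as required.

In the remaining case, $S_0$ contains a point of $A$ and a point outside $A^{13\vep}$. The segment joining them lies in $u_0K$ and contains an $h$ with $\dist(h,A\cap S)=7\vep$. If $\|\beta-h\|\le\vep$, then $Q(\beta)\in A^{13\vep}\setminus A$. Hence $\nu(A^{13\vep})\ge\nu(A)+e^{-u_0^2/2}\ge\mu(A)$.
\end{proof}

The next three lemmas share the following setting. The class $\GG$ is a countable $P$-Donsker class of centered functions, and $G=1\vee\sup_{g\in\GG}|g|$ satisfies $PG^2<\infty$. The integer $M$ tends to infinity through powers of two. The numbers $\ell=\ell_M\ge\log M$ and $b=b_M\ge1$ satisfy
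\begin{equation}
\label{scales}
\theta=\frac{b\ell}{\sqrt M}\to0\qquad\mbox{and}\qquad\ell\,P\{G^2\1(G>b)\}\to0.
\end{equation}
Write $g^b=g\1(G\le b)$ for $g\in\GG$. We adjoin the constant function $1$, which is not truncated: $1^b=1$. Let
\[
\T=([0,1]\cap\mathbb Q)\times\GG,\qquad\T_1=([0,1]\cap\mathbb Q)\times(\GG\cup\{1\}).
\]
The set $\T_1$ is totally bounded for the semimetric $|t-t'|+\|g-g'\|_{L_2(P)}$. We write $\omega_\delta$ for the corresponding modulus of continuity, and $\CC$ now refers to $\T_1$.

Let $\beta$ be the tight centered Gaussian process on $\T_1$ with covariance $(t\wedge t'-tt')Pgg'$. Denote its Cameron--Martin ball by $K_1$, and that of its restriction to $\T$ by $K$. Restriction maps $K_1$ onto $K$. Since $\beta(\cdot,1)$ is independent of the other coordinates, extension by zero maps $K$ into $K_1$.

For a deterministic sample $x=(x_1,\dots,x_M)$, define on $\T$
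\[
Y^x(t,g)=\frac1{\sqrt M}\sum_{i=1}^M\Big\{\1(i\le Mt)-\frac{\ip{Mt}}M\Big\}g^b(x_i).
\]
We shall study $Y^x$ after a random permutation of $x$, by comparing it with a sum of independent terms. With $T_1,\dots,T_M$ independent and uniform on $[0,1]$, define on $\T_1$
\[
W=\sum_{i=1}^M\varphi_i(T_i),\qquad\varphi_i(s)(t,g)=M^{-1/2}\{\1(s\le t)-t\}g^b(x_i).
\]
Note that $\|\varphi_i(s)\|\le b/\sqrt M$. Let $\Psi_\delta(x)=\E\omega_\delta(W)$, and let $\sigma_x(c)$ and $\sigma(c)$ be the standard deviations of $\langle c,W\rangle$ and $\langle c,\beta\rangle$.

\begin{lem}
\label{good}
There are measurable, permutation invariant sets $\Omega_M$ with $P^M(\Omega_M)\ge1-3e^{-4\ell}$ such that, along every sequence $x\in\Omega_M$:
\begin{enumerate}[(a)]
\item $\lim_{\delta\to0}\limsup_M\Psi_\delta(x)=0$;
\item $\sqrt\ell\sup_{c\in\CC}|\sigma_x(c)-\sigma(c)|\to0$;
\item with probability at least $1-e^{-4\ell}$, a uniform random permutation $\pi$ satisfies
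\[
\sum_{i\in J}(G\wedge b)(x_{\pi(i)})\le2|J|\,PG+10b\ell\qquad\mbox{for all intervals }J\subset\{1,\dots,M\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $X=(X_1,\dots,X_M)$. For each property, we discard a permutation invariant set of probability at most $e^{-4\ell}$.

(a) We first bound $\E\Psi_\delta(X)$. Let $\GG_\eta$ be a finite $\eta$-net of $\GG$. For $\delta\le\eta<1/2$,
\[
\omega_\delta(W)\le\max_{g\in\GG_\eta\cup\{1\}}\sup_{|t-t'|\le\delta}|W(t,g)-W(t',g)|+2\sup|W(t,g)-W(t,g')|,
\]
where the last supremum is over all $t$ and all $g,g'\in\GG$ at distance at most $2\eta$. Given $X$, the summands of $W$ are independent and centered. By Jensen's inequality, removing the truncation can only increase the expectation of each supremum.

For fixed $g\in L_2(P)$, the functions $(s,y)\mapsto\{\1(s\le t)-t\}g(y)$ have polynomial bracketing numbers, so they form a Donsker class. By (F1), the expectation of the first term vanishes as $M\to\infty$ and then $\delta\to0$. For the second term, symmetrize with Rademacher signs $\epsilon_i$ and apply L\'evy's inequality given the $T_i$. Its expectation is at most $C\E\sup|M^{-1/2}\sum_i\epsilon_i(g-g')(X_i)|$, which vanishes as $M\to\infty$ and then $\eta\to0$. Thus $\lim_{\delta\to0}\limsup_M\E\Psi_\delta(X)=0$.

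Let $\Psi_{\delta,i}$ be defined like $\Psi_\delta$ with the $i$th summand omitted. Jensen's inequality and the triangle inequality give $0\le\Psi_\delta-\Psi_{\delta,i}\le2b/\sqrt M$. Since $\sum_i\{W-\varphi_i(T_i)\}=(M-1)W$, we also have $\sum_i(\Psi_\delta-\Psi_{\delta,i})\le\Psi_\delta$. By (F3), outside a set of probability $Me^{-5\ell}\le e^{-4\ell}$,
\[
\Psi_\delta(X)\le2\E\Psi_\delta(X)+30\theta\qquad\mbox{for }\delta=1,1/2,\dots,1/M.
\]

(b) We have $\sigma_X^2(c)=\P_Mq_c$, where
\[
q_c(y)=\int_0^1\Big[\sum_{t,g}c(t,g)\{\1(s\le t)-t\}g^b(y)\Big]^2ds\in[0,b^2].
\]
Put $s_c=(Pq_c)^{1/2}$. Then $|s_c-\sigma(c)|\le\|G\1(G>b)\|_{L_2(P)}=o(\ell^{-1/2})$. Each $q_c$ is an absolutely convex combination of products $g_1^bg_2^b$. Symmetrization, polarization, contraction and (F1) therefore give
\[
\E\sup_c|(\P_M-P)q_c|\le\frac{Cb}M\,\E\Big\|\sum_{i=1}^M\epsilon_ig(X_i)\Big\|_{\GG\cup\{1\}}\le\frac{Cb}{\sqrt M}=\frac{C\theta}\ell.
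\]
Let $a=b\sqrt{\ell/M}=\theta/\sqrt\ell$. The sets $\{c:s_c\le ja\}$, $1\le j\le M$, cover $\CC$, and $Pq_c^2\le b^2j^2a^2$ on the $j$th one. Apply (F2) on each set, with both signs and $y=5\ell$. Outside a set of probability $e^{-4\ell}$,
\[
|\sigma_X^2(c)-s_c^2|\le C(\theta/\ell+a^2+as_c)\qquad\mbox{for all }c.
\]
The sum $\sigma_X(c)+s_c$ is at least $s_c$ and at least $|\sigma_X(c)-s_c|$. Dividing by it, we deduce that $|\sigma_X(c)-s_c|\le C(\sqrt{\theta/\ell}+a)=o(\ell^{-1/2})$.

(c) Since $e^y\le1+2y$ on $[0,1]$, we have $\E\exp\{\sum_{i\in J}(G\wedge b)(X_i)/b\}\le\exp(2|J|PG/b)$. For the random sample, the inequality in (c) thus fails for some $J$ with probability at most $M^2e^{-10\ell}\le e^{-8\ell}$. Now apply Markov's inequality to the conditional probability of failure given $X$.
\end{proof}

\begin{lem}
\label{moderate}
Take any sequence $x\in\Omega_M$, and let $Y_M=Y^{(x_{\pi(1)},\dots,x_{\pi(M)})}$ for a uniform random permutation $\pi$. Then $Y_M$ and the restriction of $\beta$ to $\T$ satisfy the assumptions of Lemma~\ref{criterion} with $U_M=\sqrt{6\ell}$.
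\end{lem}

\begin{proof}
Lindeberg's theorem and Lemma~\ref{good}(a),(b) give $W\leadsto\beta$ in $\ell^\infty(\T_1)$. We prove (\ref{md}) for $W$ and $K_1$, and then pass to $Y_M$. Fix $\vep>0$, and put
\[
\eta=\vep/10,\qquad\bar\sigma=1+\sup_c\sigma(c),\qquad\gamma=\eta/\bar\sigma.
\]
Let $u\to\infty$ with $u^2\le6\ell$. Then $u^2b/\sqrt M\to0$ and $u\sup_c|\sigma_x(c)-\sigma(c)|\to0$.

{\em Upper bound.} Choose $\delta$ with $\limsup_M\Psi_\delta(x)<\eta/2$, and map each point of $\T_1$ to a nearest point of a finite $\delta$-net. If $c'$ is the image of the signed measure $c$ under this map, then $\langle c,W\rangle\le\omega_\delta(W)+\langle c',W\rangle$. The vectors $c'$ lie in a fixed finite-dimensional $\ell_1$-ball. Moreover, $W$ is centered, and the expected maximum of $|W|$ on the net is bounded. Cutting that ball into pieces of small diameter thus gives a finite partition of $\CC$, not depending on $M$, such that $\E\sup_c\langle c,W\rangle\le\eta$ on each part for large $M$.

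Cut each part into $O(u)$ slices on which $\sigma(c)\in[s,s+\eta/u]$ for some $s\ge0$. On such a slice, $\sigma_x(c)\le s+2\eta/u\le\bar\sigma$ for large $M$. By (F2) with $y=(u+\gamma)^2/2$, outside an event of probability $e^{-y}$, every $c$ in the slice satisfies
\[
\langle c,W\rangle\le2\eta+(s+2\eta/u)(u+\gamma)+4by/\sqrt M\le u\sigma(c)+6\eta.
\]
By (\ref{dual}), $\Pr\{\dist(W,uK_1)>\vep\}\le Cue^{-u^2/2-\gamma u}$. This is the first half of~(\ref{md}).

{\em Lower bound.} Let $h\in uK_1$, $u'=u-\gamma$ and $h'=(u'/u)h$, so that $\|h-h'\|\le\eta$. The convex set
\[
K_x=\Big\{\sum_i\int_0^1\varphi_iw_i:\ \int_0^1w_i=0\mbox{ for all }i,\ \sum_i\int_0^1w_i^2\le1\Big\}
\]
is pointwise compact, by weak compactness in $L_2$, and has support function $\sigma_x$. Hence (\ref{dual}) gives $\dist(h',u'K_x)\to0$. Choose centered $w_i$ with $\sum_i\int w_i^2\le u'^2$ and $\|\sum_i\int\varphi_iw_i-h'\|\to0$.

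To turn these functions into densities, set
\[
a_i=\frac{w_i}{1+4|w_i|},\qquad v_i=a_i-\int_0^1a_i.
\]
Then $|v_i|\le1/2$, $\int v_i=0$ and $\int|v_i-w_i|\le2\int|a_i-w_i|\le8\int w_i^2$. Let $\Pr'$ be the measure under which the $T_i$ are independent with densities $1+v_i$, and let $\E'$ be its expectation. Then
\[
\|\E'W-h'\|\le o(1)+8u^2b/\sqrt M\to0.
\]

Let $L=\sum_i\log\{1+v_i(T_i)\}$ be the log-likelihood ratio. We use the inequality $(1+y)\log(1+y)-y\le y^2/2+|y|^3/3$ for $|y|\le1/2$, together with
\[
\int v_i^2\le\int a_i^2,\qquad\int|v_i|^3\le8\int|a_i|^3,\qquad w_i^2\ge a_i^2(1+8|a_i|).
\]
They yield
\[
\E'L\le\sum_i\int\Big(\frac{a_i^2}2+\frac83|a_i|^3\Big)\le\frac{u'^2}2,\qquad\mathrm{Var}'(L)\le6\sum_i\int v_i^2\le6u^2.
\]

We claim that $W-\E'W\leadsto\beta$ under $\Pr'$. By the Cauchy--Schwarz inequality,
\[
|\mathrm{Var}'\langle c,W\rangle-\sigma_x^2(c)|\le\sigma_x(c)ub/\sqrt M+u^2b^2/M\to0.
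\]
For equicontinuity, generate each uniform $T_i$ by tossing a fair coin $\chi_i\in\{0,1\}$, using the density $1+v_i$ if $\chi_i=1$ and $1-v_i$ otherwise. Symmetrization, Jensen's inequality in the $\chi_i$, contraction and desymmetrization give
\[
\E'\omega_\delta(W-\E'W)\le2\E'\omega_\delta\Big(\sum_i\epsilon_i\varphi_i(T_i)\Big)\le4\E\omega_\delta\Big(\sum_i\chi_i\epsilon_i\varphi_i(T_i)\Big)\le8\Psi_\delta(x).
\]
The claim follows from Lindeberg's theorem and Lemma~\ref{good}(a).

The variable $(L-\E'L)/u$ has bounded variance, and its summands tend to zero uniformly. So every subsequence has a further subsequence along which $(W-\E'W,(L-\E'L)/u)$ converges under $\Pr'$ to a tight centered Gaussian pair. By (F5), the event
\[
A=\{\|W-\E'W\|<\eta,\ |L-\E'L|<\gamma u/2\}
\]
satisfies $\liminf_M\Pr'(A)>0$. For large $M$, $A$ implies $\|W-h\|\le\vep$. Finally,
\[
e^{u^2/2}\Pr(A)=e^{u^2/2}\E'(e^{-L}\1_A)\ge\Pr'(A)\,e^{\gamma u/2-\gamma^2/2}\to\infty.
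\]

{\em Passage to $Y_M$.} Take for $\pi$ the permutation that orders the $T_i$. The variable $\kappa=\sup_t|W(t,1)|$ depends only on the order statistics, so it is independent of $\pi$. It converges in law to the supremum norm of a Brownian bridge. The number of $T_i\le t$ differs from $\ip{Mt}$ by at most $\sqrt M\kappa+1$. Hence, on the event $E$ of Lemma~\ref{good}(c),
\[
\|W-Y_M\|_\T\le C_0(\kappa+\theta)
\]
for a constant $C_0\ge1$. Put $\vep'=\vep/(4C_0)$. For large $M$, independence gives
\[
\Pr\{\dist(Y_M,uK)>\vep,\ E\}\,\Pr(\kappa\le\vep')\le\Pr\{\dist(W,uK_1)>\vep/2\}.
\]
If $h\in uK$ is extended by zero, then $\|W-h\|_{\T_1}\le\vep'$ forces $\kappa\le\vep'$. Therefore
\[
\Pr(\|Y_M-h\|\le\vep)\ge\Pr(\|W-h\|_{\T_1}\le\vep')-\Pr(E^c).
\]
Since $\liminf_M\Pr(\kappa\le\vep')>0$ and $e^{u^2/2}\Pr(E^c)\le e^{-\ell}$, (\ref{md}) holds for $Y_M$.

It remains to prove that $Y_M\leadsto\beta$. Let $T_{(k)}$ be the order statistics, with $T_{(0)}=0$, and extend $W$ to real times by right continuity. Then $|T_{(k)}-k/M|\le\kappa/\sqrt M$ and
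\[
Y_M(k/M,g)=W(T_{(k)},g)+\sqrt M\,(T_{(k)}-k/M)\,\frac1M\sum_ig^b(x_i).
\]
The last average is four times the covariance of $W(1/2,g)$ and $W(1/2,1)$. By Lemma~\ref{good}(b) and polarization, it tends to $Pg=0$ uniformly in $g\in\GG$. Lemma~\ref{good}(a) now gives $\|Y_M-W\|_\T\to0$ in probability.
\end{proof}

From now on, $\beta$ is restricted to $\T$.

\begin{lem}
\label{block}
Let $X=(X_1,\dots,X_M)$, and let $V$ be an independent uniform variable. There are numbers $\vep_M\to0$ and measurable functions $\beta_M$ of $(X,V)$ such that $\beta_M$ has the law of $\beta$, is independent of the unordered sample, and satisfies, for large $M$,
\[
\Pr(\|Y^X-\beta_M\|>\vep_M)\le e^{-2\ell}.
\]
\end{lem}

\begin{proof}
Fix $\vep>0$ and the map $Q$ of Lemma~\ref{criterion}. Given the unordered sample, the order of $X$ is uniformly random. For all large $M$, the conditional law of $Q(Y^X)$ admits the coupling of Lemma~\ref{criterion} for every sample in $\Omega_M$. Indeed, a sequence of exceptions would contradict Lemmas~\ref{criterion} and~\ref{moderate}.

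Using (F4), choose an optimal coupling measurably in the unordered sample. Use $V$ to draw its second coordinate $h$, given that the first is $Q(Y^X)$. Then draw $\beta_M$ from the law of $\beta$ given $Q(\beta)=h$. Conditionally on the unordered sample, $\beta_M$ has the law of $\beta$, and for large $M$
\[
\Pr(\|Y^X-\beta_M\|>23\vep)\le e^{-3\ell}+3e^{-4\ell}\le e^{-2\ell}.
\]
To conclude, let $\vep$ decrease to zero sufficiently slowly with $M$.
\end{proof}

The last lemma deals with the estimated centerings. We omit the superscript $r$.

\begin{lem}
\label{centering}
Let $\FF$ be $P$-Donsker, and let $\zeta_n=\sqrt n\,(\|\widehat\Z_n-\widetilde\Z_n\|_\infty\vee\|\widecheck\Z_n-\widetilde\Z_n\|_\infty)$. Then $\E^*\zeta_n=O(\log n)$. If {\rm(M)} holds and $PF^2<\infty$, then $\zeta_n=o(\log n)$ almost surely.
\end{lem}

\begin{proof}
Write $S_k=k(\P_k-P)$. From the definitions, $\zeta_n\le\max_{0\le q\le\log_2n}A_q$, where
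\[
A_q=2^{-q}\max_{k\le2^{q+1}}\Big|\sum_{i\le k}\xi_i\Big|\ \max_{k\le2^{q+1}}\|S_k\|_\FF .
\]
The first maximum has $L_2$ norm $O(2^{q/2})$ by Doob's inequality. The second has outer expectation $O(2^{q/2})$ by symmetrization, L\'evy's inequality and (F1). By independence, $\E^*A_q\le C$, which gives the first claim.

Under the additional assumptions, the Efron--Stein inequality gives $\mathrm{Var}\|S_k\|_\FF\le kPF^2$. Doob's inequality then gives $\E A_q^2\le C$. Thus $\sum_{q\ge1}A_q^2/q^2<\infty$ and $A_q=o(q)$ almost surely.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}, sufficiency.]
{\em Step 1: reduction.} Replacing $m_n$ by $1\vee\inf_{k\ge n}m_k$, we may assume that $m_n\ge1$ is nondecreasing. In all cases, $PF^2<\infty$ and $\sqrt{m_n}/\log n\to\infty$. Since
\begin{equation}
\label{crude}
\|z\|_{n,m}\le2\sqrt{n/m}\,\|z\|_\infty,
\end{equation}
Lemma~\ref{centering} reduces the problem to $\Z_n$ and the $\widetilde\Z_n^{(r)}$. By (M) and the uniform continuity of the bridges, we may replace $\FF$ by $\FF_0$.

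With $\xi^{(0)}=1$, let $\GG$ consist of the functions
\[
(x,\xi^{(1)},\dots,\xi^{(N)})\mapsto\xi^{(r)}\{f(x)-Pf\},\qquad f\in\FF_0,\ 0\le r\le N.
\]
For each $r\ge1$, these functions form a Donsker class by the multiplier central limit theorem \cite[Theorem 2.9.2]{VW}. So $\GG$ is Donsker, as a finite union of Donsker classes. Functions with different $r$ are uncorrelated, so a Brownian bridge on $\GG$ consists of $N+1$ independent $P$-Brownian bridges. The envelope $G$ inherits the condition imposed on $H$.

For the rest of this proof, $X_i$ denotes the enlarged observation and $P$ its law. Put $S_k=(\sum_{i\le k}g(X_i))_{g\in\GG}$. We must construct partial sums $S_k'$ of i.i.d.\ Brownian bridges on $\GG$ such that
\begin{equation}
\label{goal}
\max_{0\le j<k\le n}\frac{\|(S_k-S_j)-(S_k'-S_j')\|}{\sqrt{(k-j)\vee m_n}}\to0.
\end{equation}

{\em Step 2: blocks and truncation.} For $q\ge0$, cut the integer interval $(2^q,2^{q+1}]$ into blocks whose common length is the largest power of two not exceeding $2^q\wedge m_{2^q}$. These blocks and $\{1\}$ are the {\em leaves}. A {\em node} is a dyadic interval containing a leaf. A node that is not a leaf is {\em inner}, and its two halves are nodes. Leaves meeting $[1,n]$ have length at most $m_n$.

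A node with right endpoint in $(2^q,2^{q+1}]$ has length at least $(2^q\wedge m_{2^q})/2$. There are therefore finitely many nodes of each length $M$. Let $e^{\ell_M}$ be the largest of their right endpoints. Then $\ell_M\ge\log M$, and there are at most $e^{\ell_M}$ such nodes. For a node $I$ of length $M$, set
\[
R_I=\sum_{i\in I}G(X_i)\1\{G(X_i)>b_M\},
\]
where $b_M$ is chosen below. Since $\sum_Me^{-\ell_M}<\infty$ over powers of two, events of probability $O(e^{-2\ell_M})$ occur for only finitely many nodes, almost surely.

In case (i), $e^{\ell_M}\le CM^{p/2}$. Take $b_M=M^\gamma$ with $1/p<\gamma<1/2$, so that (\ref{scales}) holds. A node contains at least $L$ exceedances of $b_M$ with probability at most $(CM^{1-p\gamma})^L$. This is $O(e^{-2\ell_M})$ for a large fixed $L$. Thus, almost surely,
\begin{equation}
\label{exceed}
R_I\le L\max_{i\in I}G(X_i)\qquad\mbox{for all but finitely many nodes.}
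\end{equation}
If $PG^p<\infty$, then $\max_{i\le k}G(X_i)=o(k^{1/p})$ almost surely, and therefore
\begin{equation}
\label{small}
\max_{|I|=M}R_I/\sqrt M\to0\qquad\mbox{almost surely.}
\end{equation}

In case (ii), $\ell_M\le CM^{\alpha/2}$. Take $b_M=M^\gamma$ with $0<\gamma<(1-\alpha)/2$, so that (\ref{scales}) holds. By subadditivity of $y\mapsto y^\alpha$, for every $\lambda>0$,
\[
\E e^{\lambda R_I^\alpha}\le\exp\big[MP\{e^{\lambda G^\alpha}\1(G>b_M)\}\big]\to1.
\]
Taking $\lambda$ large gives $\Pr(R_I>\vep\sqrt M)=O(e^{-2\ell_M})$ for each $\vep>0$, and (\ref{small}) follows.

In case (iii), $\ell_M=o(\sqrt M)$. Take for $b_M$ the essential supremum of $G$. Then (\ref{scales}) holds and $R_I=0$ almost surely.

{\em Step 3: construction.} We apply Lemma~\ref{block} at each node $I$, with fresh auxiliary randomness, and call the result $\beta_I$. At a leaf, the input is $(X_i)_{i\in I}$. At an inner node, the input consists of the unordered samples of its two halves, each arranged in a fresh uniform random order. This input has law $P^{|I|}$, and it gives the same value of $Y^X(1/2,\cdot)$ as the original order.

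The $\beta_I$ are independent. To see this, take finitely many nodes, and let $I$ be one of minimal length. Each of the others is either disjoint from $I$ or contains $I$ in one of its halves. Its Gaussian process is thus a function of the unordered sample of $I$, the observations outside $I$, and its own auxiliary randomness. By Lemma~\ref{block}, $\beta_I$ is independent of all these variables jointly. Remove $I$ and continue by induction.

For a node $I=(a,a+M]$, let
\[
D_I(k)=S_k-S_a-\frac{k-a}M(S_{a+M}-S_a),\qquad D_I'(k)=\sqrt M\,\beta_I\Big(\frac{k-a}M,\cdot\Big)
\]
for $a\le k\le a+M$, and let both vanish for other $k$. Let $\Lambda(t)=2\{t\wedge(1-t)\}_+$. Define $E_I=D_I$ if $I$ is a leaf, and
\[
E_I(k)=\Lambda\Big(\frac{k-a}M\Big)D_I(a+M/2)
\]
if $I$ is inner. Define $E_I'$ from $D_I'$ in the same way.

If $I$ is inner with halves $I_1$ and $I_2$, then $D_I=E_I+D_{I_1}+D_{I_2}$. For $k\le2^q$, the sum of $E_I(k)$ over the nodes in $(0,2^q]$ is therefore $S_k-k2^{-q}S_{2^q}$. By (F1), $2^{-q}\|S_{2^q}\|\to0$ almost surely, so $S_k=\sum_IE_I(k)$.

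Partial sums of i.i.d.\ Brownian bridges have the same expansion. As in L\'evy's construction of Brownian motion, its terms are jointly Gaussian and uncorrelated, hence independent, and they have the laws of the $E_I'$. Consequently, $S_k'=\sum_IE_I'(k)$ converges almost surely, and its increments are i.i.d.\ Brownian bridges.

{\em Step 4: the error.} Put $e_I=|I|^{-1/2}\max_k\|E_I(k)-E_I'(k)\|$. Truncation changes $D_I$ by at most $R_I$. By Lemma~\ref{block} and the Borel--Cantelli lemma, almost surely,
\begin{equation}
\label{node}
e_I\le\vep_{|I|}+R_I/\sqrt{|I|}\qquad\mbox{for all but finitely many nodes.}
\end{equation}

Fix $0\le j<k\le n$ and let $v=(k-j)\vee m_n$. At most two nodes of each length $M$ contribute to the numerator in (\ref{goal}), and they meet $[1,n]$. If $M\le v$, each contributes at most $2\sqrt M\,e_I$. If $M>v$, the node is inner, so it contributes at most $2(k-j)e_I/\sqrt M$. The left side of (\ref{goal}) is thus at most
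\begin{equation}
\label{sum}
4\sup_{v\ge m_n}\sum_M\Big(\frac Mv\wedge\frac vM\Big)^{1/2}\max\{e_I:|I|=M,\ I\cap[1,n]\ne\emptyset\}.
\end{equation}
The weights have a bounded sum, and each of them tends to zero as $v\to\infty$. Whenever (\ref{small}) holds, (\ref{node}) shows that (\ref{sum}) tends to zero almost surely. This proves all the almost sure statements.

There remains case (i) under $t^pP(G>t)\to0$. By dominated convergence,
\[
k^{-1/p}\,\E\max_{i\le k}G(X_i)\le\int_0^\infty1\wedge\{kP(G>tk^{1/p})\}\,dt\to0.
\]
By (\ref{exceed}) and (\ref{node}), up to a term tending to zero almost surely, (\ref{sum}) is at most
\[
4L\sum_M(M\vee m_n)^{-1/2}\max\{G(X_i):i\le(CM^{p/2})\wedge(n+M)\}.
\]
The expectation of this bound is at most
\[
m_n^{-1/2}\sum_{M\le m_n}o(M^{1/2})+o(1)\sum_{M>m_n}(n+M)^{1/p}M^{-1/2}.
\]
It tends to zero because $M$ runs over powers of two, $m_n=n^{2/p}$ and $p>2$.
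\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}, necessity.]
We return to the original observations, and let $H_i=(1+|\xi_i^{(1)}|)F(X_i)$. In cases (i) and (ii), windows of length one give, for large $n$,
\[
\max_{i\le n}H_i\le\sqrt{m_n}\,\Delta_n+\max_{i\le n}\big(\|\Gamma_i^{(0)}\|_\FF+\|\Gamma_i^{(1)}\|_\FF\big).
\]
By Fernique's theorem, the last term is $O(\sqrt{\log n})$ almost surely. If $\Delta_n\to0$ in probability, it follows that $n\Pr(H>\vep\sqrt{m_n})\to0$ for every $\vep>0$.

In case (i), this gives $t^p\Pr(H>t)\to0$. In case (ii), it gives $\Pr(H^\alpha>t)=O(e^{-\lambda t})$ for every $\lambda$, hence the stated moments. If $\Delta_n\to0$ almost surely in case (i), then $H_n=o(n^{1/p})$ almost surely, and the second Borel--Cantelli lemma gives $\E H^p<\infty$.

In case (iii), choose $f\in\FF$ with variance $\sigma^2>0$, and $b$ with $|f-Pf|\le b$ almost surely. Let $l=\ip{\sigma^2\log n/(2b^2)}$, and consider $\ip{n/l}$ disjoint windows of length $l$. On each of them, the sum of the $f(X_i)-Pf$ is at most $\sigma^2\log n/(2b)$. The largest of the corresponding independent Gaussian sums is $\{1+o_{\Pr}(1)\}\sigma^2\log n/b$. Hence
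\[
\Delta_n\ge\Big\{\frac{\sigma^2}{2b}-o_{\Pr}(1)\Big\}\frac{\log n}{\sqrt{l\vee m_n}},
\]
and $\Delta_n\to0$ in probability forces $m_n/(\log n)^2\to\infty$.
\end{proof}

\subsection{Proofs of Proposition \ref{noenv} and Theorem \ref{cusum}}

\begin{proof}[\bf Proof of Proposition \ref{noenv}.]
Form the class $\GG$ of Step 1 with $N=1$ and with $\FF$ in place of $\FF_0$. It is Donsker, so its sequential empirical process converges weakly to its Kiefer--M\"uller process \cite[Theorem 2.12.1]{VW}. This says that $(\Z_n,\widetilde\Z_n^{(1)})\leadsto(\Z_P,\Z_P')$. The first part of Lemma~\ref{centering} handles the other two components.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{cusum}.]
The map $l\mapsto l/\sqrt{l\vee m}$ is increasing, so $\|z^\circ\|_{n,m}\le2\|z\|_{n,m}$ whenever $z(0,\cdot)=0$. Theorem~\ref{main} thus handles $\D_n$, $\widecheck\D_n^{(r)}$ and $(\widetilde\Z_n^{(r)})^\circ$.

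For $\widehat\D_n^{(r)}$, we reverse time as in \cite{HKQ}. The quantity $\sqrt n\|\widehat\D_n^{(r)}-(\widetilde\Z_n^{(r)})^\circ\|_\infty$ is at most $\zeta_n$ plus the version of $\zeta_n$ computed from the reversed sample. Both have expectation $O(\log n)$ by Lemma~\ref{centering}. Inequality~(\ref{crude}) completes the proof.
\end{proof}

\subsection{Proofs of Propositions \ref{level} and \ref{power}}

\begin{proof}[\bf Proof of Proposition \ref{level}.]
Both classes are Vapnik--\v Chervonenkis classes, hence Donsker, and $F\le1$. The case $H=0$ is trivial. Otherwise, the conclusion of Theorem~\ref{cusum} holds by part (iii) of Theorem~\ref{main}, or by part (ii) and monotonicity in $m$.

Since $|\psi_n(z)-\psi_n(z')|\le\|z-z'\|_{n,m_n}$, the first claim holds with the i.i.d.\ variables $V_r=\psi_n((\B_n^{(r)})^\circ)$, $0\le r\le N$. With probability tending to one, we then have
\[
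p_n(\vep)\ge\frac1{N+1}\sum_{r=0}^N\1(V_r\ge V_0).
\]
By exchangeability, the right side is at most $x$ with probability at most $x$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{power}.]
Condition on the data, and let $J$ be an interval of indices. The process $f\mapsto|J|^{-1/2}\sum_{i\in J}\xi_i^{(r)}f(X_i)$ is sub-Gaussian for the empirical $L_2$ distance on $J$. By chaining and the uniform entropy bound for Vapnik--\v Chervonenkis classes \cite[Sections 2.2 and 2.6]{VW}, its supremum norm has sub-Gaussian tails with constants depending only on $d$. The same holds for $|J|^{-1/2}|\sum_{i\in J}\xi_i^{(r)}|$. A union bound over the intervals gives $\psi_n(\widecheck\D_n^{(r)})=O_{\Pr}(\sqrt{\log n})$.

Let $l=k^\star-j^\star$, and choose $f$ with $|(P_2-P_1)f|\ge\|P_2-P_1\|_\FF/2$. The variable $\sqrt{n/l}\,\{\D_n(k^\star/n,f)-\D_n(j^\star/n,f)\}$ has mean $\sqrt l\,(1-l/n)(P_2-P_1)f$ and variance at most one. Hence $T_n\ge\sqrt l\,\|P_2-P_1\|_\FF/4-O_{\Pr}(\sqrt{\log n})$, and the result follows.
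\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BM} P. Berthet and D.M. Mason. Revisiting two strong approximation results of Dudley and Philipp. {\em IMS Lecture Notes Monogr. Ser.} 51:155--172, 2006.

\bibitem{Bog} V.I. Bogachev. {\em Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BK} A. B\"ucher and I. Kojadinovic. A dependent multiplier bootstrap for the sequential empirical copula process under strong mixing. {\em Bernoulli} 22:927--968, 2016.

\bibitem{CY} M.D. Cattaneo and R.R. Yu. Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191, 2024.

\bibitem{DP} R.M. Dudley and W. Philipp. Invariance principles for sums of Banach space valued random elements and empirical processes. {\em Z. Wahrsch. Verw. Gebiete} 62:509--552, 1983.

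\bibitem{DS} L. D\"umbgen and V.G. Spokoiny. Multiscale testing of qualitative hypotheses. {\em Ann. Statist.} 29:124--152, 2001.

\bibitem{Ein} U. Einmahl. Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. {\em J. Multivariate Anal.} 28:20--68, 1989.

\bibitem{ER} P. Erd\H os and A. R\'enyi. On a new law of large numbers. {\em J. Analyse Math.} 23:103--111, 1970.

\bibitem{GH} E. Gombay and L. Horv\'ath. Change-points and bootstrap. {\em Environmetrics} 10:725--736, 1999.

\bibitem{HR} F. Heinrichs and L.-A. Rodr\'iguez. A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791, 2026.

\bibitem{HKQ} M. Holmes, I. Kojadinovic and J.-F. Quessy. Nonparametric tests for change-point detection \`a la Gombay and Horv\'ath. {\em J. Multivariate Anal.} 115:16--32, 2013. arXiv:1206.4937.

\bibitem{KR} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. {\em Ann. Probab.} 33:1060--1077, 2005.

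\bibitem{KM} J. K\"ohne and F. Mies. At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112, 2025.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's and the sample DF, I and II. {\em Z. Wahrsch. Verw. Gebiete} 32:111--131, 1975, and 34:33--58, 1976.

\bibitem{KL} J. Kuelbs and W.V. Li. Metric entropy and the small ball problem for Gaussian measures. {\em J. Funct. Anal.} 116:133--157, 1993.

\bibitem{KDW} T. Kutta, H. Dette and S. Wang. Multiscale change point detection for functional time series. arXiv:2511.06870, 2025.

\bibitem{Led} M. Ledoux. Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 28:267--280, 1992.

\bibitem{LT} M. Ledoux and M. Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

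\bibitem{Mies} F. Mies. Besov-Orlicz moduli of Brownian motion and polygonal partial sum processes. arXiv:2603.25966, 2026.

\bibitem{PN} N. Palm and T. Nagler. Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197, 2025.

\bibitem{RS} A. Ra\v ckauskas and C. Suquet. Necessary and sufficient condition for the functional central limit theorem in H\"older spaces. {\em J. Theoret. Probab.} 17:221--243, 2004.

\bibitem{SS} F.A. Scholze and A. Steland. On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635, 2024.

\bibitem{Str} V. Strassen. The existence of probability measures with given marginals. {\em Ann. Math. Statist.} 36:423--439, 1965.

\bibitem{Tal} M. Talagrand. Sur l'int\'egrabilit\'e des vecteurs gaussiens. {\em Z. Wahrsch. Verw. Gebiete} 68:1--8, 1984.

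\bibitem{VW} A.W. van der Vaart and J.A. Wellner. {\em Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Vil} C. Villani. {\em Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Zai} A.Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. {\em ESAIM Probab. Statist.} 2:41--108, 1998.

\end{thebibliography}

\end{document}
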